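\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}

\title{The Optimal Loss Blow-Up for Conditional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a $k$-DNF on $n$ Boolean attributes that selects a given fraction of a population, together with a linear rule that is accurate on that fraction. The known efficient algorithms for dense rules increase the optimal loss by a factor of about $t$, the number of terms in the condition, and $t$ can be of order $n^k$. Calderon et al.\ asked whether this factor is optimal, and whether it can be lowered to $n^{k/2}$. We answer both questions. Under their assumption that the terms have similar covariances, the factors $t^{1-\zeta}$ and $n^{k-\zeta}$ are NP-hard to achieve for every $\zeta>0$, and the optimal factor is $\Theta(t)$ under the randomized Exponential Time Hypothesis. In contrast, when the real-valued attributes are log-concave, we achieve $\tilde O(\min\{t,n^{k/3}\})$ in polynomial time with no assumption on the terms. That guarantee is intractable, under the same hypothesis, for attributes that are uniform on the hypercube.
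\end{abstract}

\section{Introduction}

A linear model that fails on a population may still be accurate on part of it. Conditional linear regression, introduced by \citet{juba17}, is the problem of finding such a part and its model at the same time. The part is described by a $k$-DNF formula, so it is a union of simple groups called terms. Efficient algorithms return a solution whose loss exceeds the best possible loss by some factor, which we call the \emph{blow-up}.

To see where blow-up comes from, suppose that the terms are diagnoses and that we want to predict the length of a hospital stay. One linear rule might fit nearly all patients who have any of $t$ particular diagnoses, and fail only on a few patients who have most of them at once. Those few hardly affect the loss over the union. But they appear in every term, so each term examined alone can look $t$ times worse than the union does. We ask whether an efficient algorithm can avoid paying for this double-counting.

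\subsection{Our contributions}

\citet{cjllr} gave the first polynomial-time algorithm for dense linear rules that preserves the probability of the condition. It has blow-up $\tilde O(t)$, provided that the terms of the condition have similar covariances. They asked whether this blow-up is optimal. They also asked whether it can be reduced quadratically for large formulas, to $\tilde O(n^{k/2})$, as it can when the rule is known or has a constant number of nonzero coefficients. We show the following.
\begin{itemize}
\item \emph{With similar covariances, the optimal blow-up is linear in $t$.} The factors $t^{1-\zeta}$ and $n^{k-\zeta}$ are NP-hard even when the real-valued attributes have the same distribution in every term of the condition. Under the randomized Exponential Time Hypothesis (ETH), so is any factor $o(t)$ intractable, while $O(t)$ is achievable. The lower bounds allow arbitrary conditions and nonlinear predictors as output.
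\item \emph{With log-concave attributes, the blow-up drops to $\tilde O(n^{k/3})$.} Here the terms may have arbitrary covariances. The exponent equals the best published one for finding the condition when the linear rule is given in advance.
\item \emph{Light tails cannot replace log-concavity.} Under the randomized ETH, $n^{k-\zeta}$ remains intractable when the attributes are independent random signs.
\end{itemize}

\subsection{Related Work}

\citet{juba17} obtained a dense rule by regressing on a single term, at the price of returning a much smaller condition. \citet{hjlw19} achieved blow-up $\tilde O(n^{k/2})$ for rules of constant sparsity. \citet{jl22} replaced the covariance assumption of \citet{cjllr} by certifiable hypercontractivity, keeping the blow-up $\tilde O(t)$.

For a fixed rule, the search for a condition is a partial red-blue set cover problem with one set per term. With $m$ sets it can be approximated within $\tilde O(\sqrt m)$ \citep{peleg07,zmj17}, and in fact within $\tilde O(m^{1/3})$ \citep{cmv23}. The lower bounds known for red-blue set cover are $2^{\log^{1-o(1)}m}$ if $\mathrm P\ne\mathrm{NP}$ \citep{ds04}, and about $m^{1/4}$ under the Dense-versus-Random conjecture \citep{cmv23}. A nearly linear lower bound therefore cannot come from the condition alone. Ours comes from the interaction between double-counting and the unknown rule. It uses one family of terms for each satisfying assignment of a constraint, as in the reduction of \citet{fglss96}.

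Our algorithm borrows from \citet{abs10} and \citet{cmv23} the idea of guessing a point that lies in many optimal sets and keeping only the sets that contain it. Their algorithms know which points are costly. Ours cannot, since the costs depend on the unknown rule, so we construct a family of subsets that works for all costs simultaneously. The construction uses a harmonically weighted form of greedy peeling \citep[cf.][]{charikar00}. Finally, anti-concentration is known to separate the Gaussian from the hypercube in list-decodable regression \citep{kkk19}. There it governs identifiability, whereas the separation here is computational.

\section{Preliminaries and Definitions}

An example is a triple $(x,y,z)\in\{0,1\}^n\times\R^d\times\R$ drawn from a distribution $D$. A \emph{term} is a conjunction of at most $k$ literals over $x$, and a $k$-DNF is a disjunction of terms. We regard $k$ as a constant and write $\T$ for the set of all $m=O(n^k)$ terms. The loss of $w\in\R^d$ is $\ell_w=(\langle w,y\rangle-z)^2$. For a function $\ell$ and a finite set $F$ we write $\ell(F)=\sum_{v\in F}\ell(v)$. Arithmetic on real numbers and eigendecompositions are treated as exact.

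\begin{definition}[Conditional linear regression]
We are given examples from $D$, an integer $t\le m$, a bound $B\ge1$, and $\mu,\epsilon,\gamma,\delta\in(0,1)$. We are promised that $\Ex\|(y,z)\|^4\le B^4$, and that some $k$-DNF $c^*$ with at most $t$ terms and some $w^*$ with $\|w^*\|\le B$ satisfy
\[
\mu^*:=\Pr[c^*]\ge\mu,\qquad \Ex[\ell_{w^*}\mid c^*]\le\epsilon .
\]
An algorithm has \emph{blow-up} $\alpha$ if, with probability at least $1-\delta$, it returns a $k$-DNF $\hat c$ and a vector $\hat w$ with
\[
\Pr[\hat c]\ge(1-\gamma)\mu,\qquad \Ex[\ell_{\hat w}\mid\hat c]\le\alpha\epsilon .
\]
It is \emph{efficient} if its running time is polynomial in $m,d,B,1/\mu,1/\epsilon,1/\gamma$ and $1/\delta$.
\end{definition}

The notation $\tilde O$ hides polylogarithmic factors in these same quantities.

\begin{definition}[Homogeneous instance]
An instance is \emph{homogeneous} if it has the following properties.
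\begin{enumerate}
\item The vector $y$ has the same distribution $\pi$ under $D$ and under $D|u$ for every term $u$ of $c^*$.
\item $\Ex_\pi[yy^\top]=\Ex[yy^\top\mid c^*]=I$.
\item The residual $\langle w^*,y\rangle-z$ is symmetric and $O(1)$-subgaussian under $D|c^*$.
\end{enumerate}
\end{definition}

On a homogeneous instance, the heterogeneity parameter $S_{\varepsilon0}$ of \citet{cjllr} is zero. Our hard instances are also bounded, so they meet all hypotheses of the main theorem of that paper.\footnote{One step in the analysis of \citet{cjllr} also takes the residual to be independent of $y$, although their theorem does not assume this. We do not assume it anywhere. If the residual is centered and independent of $y$ within a term of full-rank covariance, least squares on that term recovers $w^*$, and only the search for a condition remains.} The randomized ETH states that no randomized algorithm decides 3SAT on $s$ variables in time $2^{o(s)}$.

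\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $k\ge1$, $\gamma,\zeta\in(0,1)$ and $\delta=1/3$. The following hold for homogeneous instances, even if the algorithm may return any efficiently computable condition $\hat c(x)$ and any efficiently computable predictor $f(y)$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has blow-up $\max\{t^{1-\zeta},n^{k-\zeta}\}$. This holds with $\mu$ at least a positive constant depending only on $\gamma$.
\item[(b)] Under the randomized ETH, no efficient algorithm has blow-up $g(t)$ for any computable $g:\mathbb N\to\mathbb N$ with $g(t)=o(t)$.
\item[(c)] Under the randomized ETH, no efficient algorithm has blow-up $\max\{t^{1-\zeta},n^{k-\zeta}\}$ when $\pi$ is uniform on $\{\pm1\}^d$. This remains true if the running time is multiplied by any computable function of $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:linear}
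Suppose $\kappa\ge1$ and $\Ex[yy^\top\mid u]\preceq\kappa\,\Ex[yy^\top\mid u']$ for all terms $u,u'$ of $c^*$. Then an efficient algorithm has blow-up $O(\kappa t\log(2/\gamma))$.
\end{theorem}

\begin{theorem}[Log-concave attributes]\label{thm:lc}
Suppose the marginal distribution of $y$ under $D$ is log-concave. Then an efficient algorithm has blow-up $\tilde O(\min\{t,n^{k/3}\})$.
\end{theorem}

In Theorem~\ref{thm:lc} the mean and covariance of $y$ are unknown, and $y$ may have a constant coordinate. The attributes $x$ may depend on $y$ in any way.

Both algorithms use the following sampling bound. Put $\xi=\gamma\mu\epsilon/(20m)$. Call a sample \emph{representative} for a radius $B'\ge B$ if the empirical means of $c(x)$ and $c(x)\ell_w$ are within $\xi$ of their expectations, for all $k$-DNFs $c$ and all $\|w\|\le B'$.

\begin{lemma}\label{lem:rep}
A sample of size $\mathrm{poly}(m,d,B',1/\xi,1/\delta)$ is representative with probability at least $1-\delta$.
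\end{lemma}
\begin{proof}
The loss $\ell_w$ is a linear combination of the entries of $(y,z)(y,z)^\top$, with coefficients of total magnitude at most $(d+1)(B'^2+1)$. So it suffices to estimate $\Ex[cX]$ to inverse polynomial accuracy, where $X$ is such an entry or the constant $1$. Split $X$ according to whether $|X|\le T$. The bounded part is handled by Hoeffding's inequality and a union bound over the $2^m$ formulas. For every $c$, the other part is dominated by $|X|\mathbf 1[|X|>T]$. Its expectation is at most $B^4/T$, and Markov's inequality bounds its empirical mean. A polynomially large $T$ suffices.
\end{proof}

If $C$ is the set of examples satisfying $c^*$ in a representative sample of size $N$, then
\begin{equation}\label{eq:C}
|C|\ge(1-\gamma/20)\mu^*N,\qquad \ell_{w^*}(C)\le2\epsilon|C| .
\end{equation}

\section{Hardness of Avoiding Double-Counting}

Each term in our construction has a private part and a shared part. The private part encodes a local constraint on $w$ and has a degenerate covariance. The shared part has random labels, and fills out the distribution of $y$ so that all terms have the same marginal. Since many terms use one shared part, it dominates each of them but is a tiny fraction of their union.

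\subsection{Constraint Satisfaction Problems}

A 2-CSP has variables with values in $[q]$ and $M$ constraints. Each constraint $e$ lists the allowed pairs of values for two distinct variables. The \emph{value} of the instance is the largest fraction of constraints satisfied by one assignment.

\begin{theorem}[\citealp{almss98,raz98,glrsw24}]\label{thm:csp}
Fix $s>0$, and consider the problem of distinguishing value $1$ from value at most $s$.
\begin{enumerate}
\item[(i)] It is NP-hard for some constant $q$ depending on $s$.
\item[(ii)] Under the randomized ETH, when $q$ is part of the input, no randomized algorithm solves it in time $\phi(M)q^{O(1)}$ for any computable $\phi$.
\end{enumerate}
\end{theorem}

\citet{glrsw24} prove (ii) for one constant $s<1$ by a deterministic reduction from 3SAT. Parallel repetition of the associated projection game \citep{rao11} gives every $s>0$.

Put $\beta=1-\gamma$ and take $s=\beta/4$. We may assume that each variable $i$ occurs in $\deg(i)\ge1$ constraints and that each constraint allows some pair. Duplicating some constraints once makes $M$ a power of two and at most doubles the value. So we must distinguish value $1$ from value at most $\beta/2$.

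\subsection{The Construction}

\paragraph{Real-valued attributes.}
Let $b$ be a power of two and let $0<\Delta\le4$. Fix codewords $g_1,\dots,g_q\in[-1,1]^b$ with $\|g_a-g_{a'}\|^2\ge\Delta b$ whenever $a\ne a'$. Put $d=2Mb$. Divide the rows of the $d\times d$ Walsh--Hadamard matrix into $2M$ blocks of $b$ rows, and give $\deg(i)$ blocks to variable $i$. Let $Y_i$ consist of the rows given to $i$ and their negatives, and put $Y_0=\bigcup_iY_i$. Define $G_{i,a}:Y_i\to[-1,1]$ by
\[
G_{i,a}(\pm h)=\pm g_a(l)\qquad\text{when $h$ is the $l$th row of its block.}
\]
The support of $y$ will be a set $Y$, equal either to $Y_0$ or to $\{\pm1\}^d$. The uniform distribution on either set has second moment matrix $I$.

For a constraint $e$ on variables $i$ and $j$, let $\nu_e$ be the equal mixture of the uniform distributions on $Y_i$ and $Y_j$. Since $|Y_i|=2b\deg(i)$,
\begin{equation}\label{eq:nu}
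\nu_e(y)\le\frac1{4b},\qquad \sum_e\nu_e(y)=\frac{\mathbf 1[y\in Y_0]}{4b}.
\end{equation}

\paragraph{Boolean attributes.}
Let $R\ge2$ be an integer. A \emph{type} is a triple $\tau=(e,a,a')$ in which $(a,a')$ is allowed by $e$. There is an attribute $x_{\tau,l,r}$ for each type $\tau$, each $l\in[k]$ and each $r\in[R]$. Thus $n\le kMq^2R$. For $\mathbf r\in[R]^k$ define the term
\[
u_{\tau,\mathbf r}=x_{\tau,1,r_1}\wedge\dots\wedge x_{\tau,k,r_k}.
\]

\paragraph{The distribution.}
We describe $D$ by unnormalized weights. It is divided into cells, each with a different value of $x$.
\begin{enumerate}
\item There is a \emph{private cell} for each $\tau=(e,a,a')$ and $\mathbf r$. Exactly the $k$ attributes of $u_{\tau,\mathbf r}$ are true. The point $y$ has weight $\nu_e(y)$. If $e$ is on $i$ and $j$, then $z=G_{i,a}(y)$ on $Y_i$ and $z=G_{j,a'}(y)$ on $Y_j$.
\item There is a \emph{shared cell} for each constraint $e$. Exactly the attributes whose type involves $e$ are true. Each $y\in Y$ has weight $1/(4b)-\nu_e(y)$, and $z$ is an independent uniform sign.
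\item In the \emph{background cell}, $x=0$ and $z$ is an independent uniform sign. Its weights bring the total weight of each $y\in Y$ up to $(q^2R^k+M)/(4b)$.
\end{enumerate}
All weights are nonnegative by \eqref{eq:nu}. Their sum is $Z=|Y|(q^2R^k+M)/(4b)$. We set
\[
t=MR^k,\qquad \mu=\frac{MR^k}{Z},\qquad \epsilon=\frac{|Y|}{2bR^k},\qquad B=d+1.
\]

\subsection{Analysis of the Construction}

\begin{lemma}\label{lem:complete}
If the 2-CSP has value $1$, then $D$ is a homogeneous instance with these parameters, and $\pi$ is uniform on $Y$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a satisfying assignment. Let $c^*$ be the disjunction of the $MR^k$ terms $u_{\tau,\mathbf r}$ whose type agrees with $\sigma$. Each private cell has weight $1$, so $\Pr[c^*]\ge\mu$.

The term $u_{\tau,\mathbf r}$ holds exactly on its private cell and on the shared cell of its constraint. Together these give each $y\in Y$ weight $1/(4b)$. So $y$ is uniform on $Y$ in every term of $c^*$, as it is under $D$. By \eqref{eq:nu}, the weight of $y\in Y$ within $c^*$ is
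\begin{equation}\label{eq:segment}
\frac{R^k-1}{4b}\,\mathbf 1[y\in Y_0]+\frac{M}{4b}.
\end{equation}
This is a mixture of the uniform distributions on $Y_0$ and $Y$. Hence $\Ex[yy^\top\mid c^*]=I$.

Let $G$ be the function on $Y_0$ that equals $G_{i,\sigma(i)}$ on each $Y_i$. Put $w^*=\frac1d\sum_hG(h)h$, where $h$ ranges over the rows. Orthogonality of the rows gives $\|w^*\|\le1$ and $\langle w^*,y\rangle=G(y)$ on $Y_0$. Thus $w^*$ has zero loss on the private cells of $c^*$. Its weighted loss on one shared cell is at most
\[
\frac1{4b}\sum_{y\in Y}\big(\langle w^*,y\rangle^2+1\big)\le\frac{|Y|}{2b}.
\]
There are $M$ shared cells and $c^*$ has weight at least $MR^k$, so $\Ex[\ell_{w^*}\mid c^*]\le\epsilon$.

The residual is symmetric because every cell is invariant under $(y,z)\mapsto(-y,-z)$. The shared cells give each $y$ weight at most $M/(4b)$, and $c^*$ has weight at least $M|Y|/(4b)$ by \eqref{eq:segment}. So the tails of the residual are at most those of $\langle w^*,y\rangle-z$ for uniform $y\in Y$ and an independent sign $z$. This variable is bounded by $2$ when $Y=Y_0$. It is $O(1)$-subgaussian by Hoeffding's inequality when $Y=\{\pm1\}^d$.
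\end{proof}

\begin{lemma}\label{lem:sound}
If the 2-CSP has value at most $\beta/2$, then every $c:\{0,1\}^n\to\{0,1\}$ with $\Pr[c]\ge\beta\mu$ and every $f:Y\to\R$ satisfy $\Ex[(f(y)-z)^2\mid c]\ge\Delta/16$.
\end{lemma}
\begin{proof}
Let $\sigma(i)$ be a value $a$ for which $G_{i,a}$ is closest to $f$ in mean square over $Y_i$. The functions $G_{i,a}$ have pairwise mean squared distance at least $\Delta$. By the triangle inequality, every $G_{i,a}$ with $a\ne\sigma(i)$ has mean squared distance at least $\Delta/4$ from $f$.

So $f$ has average loss at least $\Delta/8$ on each private cell whose type disagrees with $\sigma$. On shared and background cells its average loss is at least $1\ge\Delta/8$. The remaining private cells belong to constraints satisfied by $\sigma$, with $R^k$ cells per constraint. Their total probability is at most $\beta\mu/2$. Since $c$ selects a union of cells, at least half of its probability lies in cells of average loss at least $\Delta/8$.
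\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The ratio between the losses in the two lemmas is
\[
\Gamma=\frac{\Delta}{16\epsilon}=\frac{\Delta b}{8|Y|}\,R^k .
\]
We will always have $\Gamma>1$, so $\epsilon<1$. Suppose an algorithm has blow-up less than $\Gamma$. Run it on examples from $D$, stopping at its time bound, and evaluate its output on the whole support of $D$. Accept if the condition has probability at least $\beta\mu$ and the loss is below $\Delta/16$. This accepts satisfiable instances with constant probability and never accepts instances of value at most $\beta/2$.

It remains to choose the parameters. Note that
\begin{equation}\label{eq:compare}
\max\{t^{1-\zeta},n^{k-\zeta}\}\le(kMq^2)^kR^{k-\zeta}.
\end{equation}

For (a) and (b), take $Y=Y_0$ and $q\le b<2q$. Let the codewords be distinct rows of the $b\times b$ Walsh--Hadamard matrix. Then $\Delta=2$ and $|Y|=4Mb$, so
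\[
\Gamma=\frac{R^k}{16M}=\frac{t}{16M^2},\qquad \mu=\frac{R^k}{q^2R^k+M}.
\]
For (a), $q$ is a constant, and some $R=M^{O(1)}$ with $R\ge M$ makes $\Gamma$ exceed \eqref{eq:compare}. The reduction takes polynomial time and $\mu\ge1/(q^2+1)$. Theorem~\ref{thm:csp}(i) then gives $\mathrm{NP}=\mathrm{RP}$.

For (b), take the least $R\ge2$ such that $\max\{1,g(MR^k)\}<R^k/(16M)$. It exists because $g(t)=o(t)$, and it is computable from $M$. The reduction takes time $\phi(M)q^{O(1)}$, contradicting Theorem~\ref{thm:csp}(ii).

For (c), take $Y=\{\pm1\}^d$, $b=1$ and $g_a=a/q$. Then $d=2M$, $\Delta=q^{-2}$ and $\Gamma=R^k/(8q^24^M)$. Some $R=(2^Mq)^{O(1)}$ makes $\Gamma$ exceed \eqref{eq:compare}. The support of $D$ and all parameters of the instance have size $(2^Mq)^{O(1)}$, and $d$ depends only on $M$. This again contradicts Theorem~\ref{thm:csp}(ii).
\end{proof}

\section{List-regression Algorithm}

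We now assume that $y$ is log-concave. The aim of this section is a short list of vectors that contains a good estimate of $w^*$.

First estimate $\Ex[yy^\top]$ to within a factor of two in the semidefinite order. Fourth moments of linear functions of $y$ are at most a constant times the squares of their second moments, so $\mathrm{poly}(d,1/\delta)$ examples suffice. Restrict to the range of this estimate and change coordinates so that
\[
\tfrac12I\preceq\Ex[yy^\top]\preceq2I .
\]
The promise still holds with $B$ replaced by $\mathrm{poly}(B,d)$. There is now an absolute constant $L\ge1$ with the following properties, where $v$ is any unit vector and $s>0$.
\begin{enumerate}
\item[(P1)] $\Pr[|\langle v,y\rangle|\le s]\le Ls$ \citep{cw01}.
\item[(P2)] $\Pr[|\langle v,y\rangle|\ge s]\le Le^{-s/L}$ \citep{borell74}.
\item[(P3)] The projection of $y$ onto any $r$-dimensional subspace orthogonal to $\Ex[y]$ has density at most $L^r$.
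\end{enumerate}
For (P3), the projection has a centered log-concave density $p$ with covariance at least $I/2$. The slicing theorem of \citet{kl25} gives $p(0)^{1/r}=O(1)$, and $\sup p\le e^rp(0)$ by \citet{fradelizi97}.

\begin{theorem}[List regression]\label{thm:list}
We can efficiently compute a list of vectors and a number $\rho_1$, with $\rho_1^2=\tilde O(\min\{t,m^{1/3}\})\,\epsilon$, such that with probability at least $1-2\delta$ some $w$ in the list has $\|w-w^*\|\le\rho_1$.
\end{theorem}

The proof has two parts. We first isolate a piece of the sample on which $w^*$ has small loss, using only the Boolean attributes. We then show that any such piece confines $w^*$ to polynomially many small balls.

\subsection{Peeling}

Let $V$ be a sample of $N$ examples, and identify each term with the set of examples satisfying it. Put $\Lambda=1+\log_2N$. For $W\subseteq\T$ and $U\subseteq V$, define the \emph{$W$-load} of a point $v\in U$ to be
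\[
\sum_{u\in W:\ v\in u}\frac1{|u\cap U|}.
\]
The \emph{peeling chain} of $W$ is the sequence $V=U_0\supset U_1\supset\dots\supset U_N=\emptyset$, where $U_{j+1}$ is obtained by deleting a point of largest $W$-load in $U_j$.

\begin{lemma}\label{lem:peel}
For every real $s$ with $0<s<N$, some set $U$ in the peeling chain of $W$ omits at most $s$ points of $V$ and has all $W$-loads at most $|W|\Lambda/s$.
\end{lemma}
\begin{proof}
Let $H(j)$ be the $j$th harmonic number, with $H(0)=0$. The potential $\sum_{u\in W}H(|u\cap U_j|)$ is nonnegative and starts at no more than $|W|\Lambda$. Deleting a point lowers it by exactly the load of that point. So the first $\lfloor s\rfloor+1$ deleted points cannot all have load above $|W|\Lambda/s$.
\end{proof}

\subsection{Isolating a Piece with Small Loss}

We build a family $\F$ of subsets of $V$, called \emph{pieces}. For each $U$ in the peeling chain of $\T$, do the following.
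\begin{enumerate}
\item Add $u\cap U$ to $\F$ for every $u\in\T$.
\item For every $v\in U$ and every $p\in\{1,2,4,\dots\}$ with $p\le N$, form
\[
W=\{u\in\T:\ v\in u,\ p\le|u\cap U|<2p\}.
\]
Add $u\cap U'$ to $\F$ for every $u\in W$ and every $U'$ in the peeling chain of $W$.
\end{enumerate}
This takes time $\mathrm{poly}(m,N)$. The next lemma holds for an arbitrary family of $m$ sets.

\begin{lemma}\label{lem:piece}
Put $K=(16m\Lambda^4)^{1/3}$ and $A=4\min\{t,K\}$. Let $C\ne\emptyset$ be a union of at most $t$ members of $\T$, and let $\ell$ be any nonnegative function on $C$. Then some $F\in\F$ satisfies
\[
F\subseteq C,\qquad |F|\ge\frac{|C|}{16m^2},\qquad \frac{\ell(F)}{|F|}\le A\,\frac{\ell(C)}{|C|}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the family whose union is $C$. By Lemma~\ref{lem:peel}, some $U$ in the peeling chain of $\T$ omits at most $|C|/2$ points and has all $\T$-loads at most
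\[
\Theta=2m\Lambda/|C| .
\]
Assign each point of $C\cap U$ to one member of $S$ that contains it. Let $a_u\le|u\cap U|$ be the number of points assigned to $u$, and put $S_1=\{u\in S:a_u\ge|C|/(4m)\}$. Then $\sum_{u\in S_1}a_u\ge|C|/4$. For $v\in C\cap U$ define
\[
\omega(v)=\sum_{u\in S_1:\ v\in u}\frac{a_u}{|u\cap U|}\le t .
\]

\emph{Case 1: $\omega(v)\le K$ for every $v$.} Then
\[
\sum_{u\in S_1}a_u\,\frac{\ell(u\cap U)}{|u\cap U|}=\sum_{v\in C\cap U}\omega(v)\ell(v)\le\min\{t,K\}\,\ell(C).
\]
Hence for some $u\in S_1$ the piece $u\cap U$ has average at most $A\,\ell(C)/|C|$. Its size is at least $a_u\ge|C|/(4m)$.

\emph{Case 2: $\omega(v)>K$ for some $v$.} Now $t>K$, so $A=4K$. There are at most $\Lambda$ choices of $p$. For one of them, the family $W$ formed from $U,v,p$ contributes more than $K/\Lambda$ to $\omega(v)$. Put $S_2=S_1\cap W$ and $a=\sum_{u\in S_2}a_u$. Every $u\in W$ has $|u\cap U|\ge p$, so
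\begin{equation}\label{eq:many}
a/p>K/\Lambda .
\end{equation}
Every $u\in W$ also contributes more than $1/(2p)$ to the $\T$-load of $v$. Therefore $|W|\le2p\Theta$.

Apply Lemma~\ref{lem:peel} to $W$ with $s=a/2$. We get a set $U'$ that omits at most $a/2$ points and has all $W$-loads at most $4p\Theta\Lambda/a$. Put
\[
S_3=\{u\in S_2:\ |u\cap U'|\ge a/(4m)\}.
\]
At least $a/2$ of the points assigned to $S_2$ lie in $U'$. At most $a/4$ of these are assigned to $S_2\setminus S_3$. Each member of $S_3$ was assigned fewer than $2p$ points, so $|S_3|\ge a/(8p)$. The bound on the loads gives
\[
\sum_{u\in S_3}\frac{\ell(u\cap U')}{|u\cap U'|}\le\frac{4p\Theta\Lambda}{a}\,\ell(C).
\]
By averaging and \eqref{eq:many}, for some $u\in S_3$ the piece $u\cap U'$ has average at most
\[
32\,\Theta\Lambda\Big(\frac pa\Big)^2\ell(C)\le\frac{64m\Lambda^4}{K^2}\cdot\frac{\ell(C)}{|C|}=4K\,\frac{\ell(C)}{|C|}.
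\]
Since $S_2$ is a nonempty subset of $S_1$, we have $a\ge|C|/(4m)$. So this piece has at least $|C|/(16m^2)$ points.
\end{proof}

\subsection{From Pieces to Parameters}

The piece in Lemma~\ref{lem:piece} need not determine $w^*$; in Section~3 it could be a single private cell. For log-concave data we can bound how degenerate a piece is. For $F\subseteq V$, let $\Sigma_F$ be the average of $yy^\top$ over $F$.

\begin{lemma}\label{lem:det}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<\eta<1$ and $N\ge\mathrm{poly}(d,1/\eta,1/\delta)$. With probability at least $1-\delta$, for every $F\subseteq V$ with $|F|\ge\eta N$, the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\Sigma_F$ satisfy
\begin{equation}\label{eq:det}
\lambda_1\cdots\lambda_r\ge c_0^{\,r}\eta^4\qquad(1\le r\le d).
\end{equation}
\end{lemma}
\begin{proof}
The sets $\{y:y^\top Qy\le1\}$ have VC dimension $O(d^2)$. So with probability at least $1-\delta$, every such set containing at least $\eta N/2$ examples has probability at least $\eta/4$. Assume this, and fix $F$.

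Let $v$ be a unit eigenvector for $\lambda_1$. For each $s>\lambda_1$, Markov's inequality places half of $F$ in $\{\langle v,y\rangle^2\le2s\}$. By (P1), $\eta/4\le L\sqrt{2s}$. Hence $\lambda_1\ge\eta^2/(32L^2)$.

Now restrict the quadratic form $\Sigma_F$ to a hyperplane through the origin orthogonal to $\Ex[y]$. Let the restriction have eigenvalues $0<\lambda'_1\le\dots\le\lambda'_{d-1}$ and orthonormal eigenvectors $v_1,\dots,v_{d-1}$. For $1\le r<d$, Markov's inequality places half of $F$ in the set
\[
\Big\{y:\ \sum_{i\le r}\langle v_i,y\rangle^2/\lambda'_i\le2r\Big\}.
\]
This is a cylinder over an $r$-dimensional ellipsoid of volume at most $(4\pi e)^{r/2}(\lambda'_1\cdots\lambda'_r)^{1/2}$. By (P3),
\[
\lambda'_1\cdots\lambda'_r\ge(\eta/4)^2(4\pi eL^2)^{-r}.
\]
Cauchy interlacing gives $\lambda_{i+1}\ge\lambda'_i$. Together with the bound on $\lambda_1$, this proves \eqref{eq:det}.
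\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Put $\eta=\mu/(32m^2)$. Draw a sample $V$ large enough for Lemmas~\ref{lem:rep} and~\ref{lem:det}, build $\F$, and put $\rho^2=2A\epsilon$.

Process each piece $F$ that has at least $\eta N$ points and satisfies \eqref{eq:det} as follows. Let $w_F$ be the least squares fit on $F$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Sigma_F$, in order of increasing eigenvalue, and let $r$ be the number of eigenvalues below $c_0/2$. Add to the list all vectors
\[
w_F+\rho\sum_{i\le r}j_iv_i,\qquad j_i\in\mathbb Z,\quad |j_i|\le\lambda_i^{-1/2}.
\]
By \eqref{eq:det}, $(c_0/2)^r\ge c_0^r\eta^4$, so $r\le4\log_2(1/\eta)$. The number of vectors added is at most
\[
\prod_{i\le r}3\lambda_i^{-1/2}\le(3/\sqrt{c_0})^r\eta^{-2}=\eta^{-O(1)}.
\]
Thus the algorithm is efficient.

Assume the events of both lemmas hold. By \eqref{eq:C} and Lemma~\ref{lem:piece}, some piece $F$ has $|F|\ge\eta N$ and $\ell_{w^*}(F)\le\rho^2|F|$. This piece is processed. The normal equations for least squares give
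\[
\sum_i\lambda_i\langle w^*-w_F,v_i\rangle^2=\frac{\ell_{w^*}(F)-\ell_{w_F}(F)}{|F|}\le\rho^2 .
\]
For $i\le r$, let $j_i$ be $\langle w^*-w_F,v_i\rangle/\rho$ rounded toward zero. Then $|j_i|\le\lambda_i^{-1/2}$, so the corresponding vector $w$ is in the list. Each of the first $r$ directions contributes at most $\rho^2$ to $\|w-w^*\|^2$. The other directions contribute at most $2\rho^2/c_0$ in total. We may therefore take
\[
\rho_1^2=\big(4\log_2(1/\eta)+2/c_0\big)\rho^2. \qedhere
\]
\end{proof}

\section{Obtaining a $k$-DNF Condition}

\subsection{Set Cover}

We use two covering algorithms. In \emph{partial red-blue set cover} we are given $m$ sets of red and blue elements, and a target number. We must choose sets that cover at least the target number of blue elements, and as few red elements as possible.

\begin{theorem}[{\citealp[Theorem 1.3 and Appendix A]{cmv23}}]\label{thm:rb}
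Partial red-blue set cover can be approximated in polynomial time within a factor of $m^{1/3}$ times a polylogarithm of the size of the instance.
\end{theorem}

The second is the standard greedy algorithm.

\begin{lemma}\label{lem:greedy}
Given $m$ sets with nonnegative costs, we can list at most $m^2$ subfamilies in polynomial time with the following property. If some subfamily of total cost $Q$ covers $N^*>0$ points, then a listed subfamily covers at least $(1-\gamma/10)N^*$ points at cost at most $Q(1+\ln(10/\gamma))$.
\end{lemma}
\begin{proof}
Try each of the $m$ costs as a cap, and discard the sets above it. Repeatedly choose the set of least cost per newly covered point, listing every prefix of the choices.

Consider the cap equal to the largest cost in the given subfamily. When $j<N^*$ points are covered, the next set costs at most $Q/(N^*-j)$ per new point. Stop when $(1-\gamma/10)N^*$ points are covered. The sets before the last cost at most $Q\int_0^{(1-\gamma/10)N^*}dj/(N^*-j)=Q\ln(10/\gamma)$ in total. The last costs at most $Q$.
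\end{proof}

\subsection{Generalization Bound}

Both algorithms produce candidate pairs $(c,w)$ with $\|w\|\le B'$ and evaluate them on a sample that is representative for $B'$. Among the pairs whose condition has empirical probability at least $(1-\gamma/2)\mu$, they return the one of least empirical conditional loss.

Suppose the returned pair has empirical probability $\hat p$ and empirical conditional loss $\hat\ell$. Since $\hat p\ge\mu/2$,
\begin{equation}\label{eq:select}
\Pr[\hat c]\ge\hat p-\xi\ge(1-\gamma)\mu,\qquad
\Ex[\ell_{\hat w}\mid\hat c]\le\frac{\hat\ell\hat p+\xi}{\hat p-\xi}\le2\hat\ell+\epsilon .
\end{equation}
So it suffices to exhibit one candidate with enough empirical probability and small empirical loss.

\subsection{Proofs of the Upper Bounds}

If we ran a covering algorithm directly on the losses of a listed vector, its approximation factor would multiply the factor from Theorem~\ref{thm:list}. Instead we charge it only for the loss above a threshold. The two factors then add.

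\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Compute the list of Theorem~\ref{thm:list}, and discard vectors of norm greater than $B'=B+\rho_1$. Draw a fresh sample, of size $N$, that is large enough for Lemma~\ref{lem:rep}. Let $C$ be the set of its examples that satisfy $c^*$. We generate candidates for every listed vector, and analyze a vector $w$ with $\|w-w^*\|\le\rho_1$.

Put $h=\langle w-w^*,y\rangle$ and $\theta=s^2\rho_1^2$. Integrating (P2) gives
\[
\Ex(h^2-\theta)_+\le2L(Ls+L^2)\rho_1^2e^{-s/L}.
\]
Choose $s=O\big(\log(2+\rho_1^2/(\delta\mu\epsilon))\big)$ so that this is at most $\delta\mu\epsilon$. Then $\theta=\tilde O(\min\{t,m^{1/3}\})\,\epsilon$. The fresh sample is independent of $w$. By Markov's inequality, with probability at least $1-\delta$ the sum of $(h^2-\theta)_+$ over the sample is at most $\mu\epsilon N$.

Define the excess loss $\ell^+=(\ell_w-2\theta)_+$, which the algorithm can compute. Since $\ell_w\le2\ell_{w^*}+2h^2$, we have $\ell^+\le2\ell_{w^*}+2(h^2-\theta)_+$. By \eqref{eq:C},
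\begin{equation}\label{eq:excess}
\ell^+(C)\le4\epsilon|C|+2\mu\epsilon N\le8\epsilon|C| .
\end{equation}

We generate two kinds of candidates. For the first, discard every term that contains an example with $\ell^+>8\epsilon N$. By \eqref{eq:excess}, no term of $c^*$ is discarded. For each example in a remaining term, create one blue element and $\lfloor\ell^+/\epsilon\rfloor$ red elements. Each remaining term becomes the set of all elements created for its examples. This instance has at most $8N^2$ red elements. Apply Theorem~\ref{thm:rb} with every target from $1$ to $N$.

For the target $|C|$, the terms of $c^*$ are a solution with at most $8|C|$ red elements. We therefore obtain a condition that covers at least $|C|$ examples and $\tilde O(m^{1/3})|C|$ red elements. Every example satisfies $\ell_w\le2\theta+\epsilon+\epsilon\lfloor\ell^+/\epsilon\rfloor$. So the empirical conditional loss of $w$ on this condition is at most
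\[
2\theta+\tilde O(m^{1/3})\,\epsilon .
\]

For the second kind, apply Lemma~\ref{lem:greedy} with costs $\ell^+(u)$. By \eqref{eq:excess}, the terms of $c^*$ cost at most $8t\epsilon|C|$ in total. So some listed condition covers at least $(1-\gamma/10)|C|$ examples, with empirical conditional loss at most
\[
2\theta+O(t\log(2/\gamma))\,\epsilon .
\]

Both conditions cover at least $(1-\gamma/2)\mu N$ examples, by \eqref{eq:C}. The theorem follows from \eqref{eq:select}, after dividing $\delta$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Draw a sample of size $N$ that is representative for $B$. For each term, find the vector $w$ of norm at most $B$ with the least empirical loss on that term. For each such $w$, generate candidates by Lemma~\ref{lem:greedy} with costs $\ell_w(u)$.

Let $S$ be the set of terms of $c^*$ with probability at least $\gamma\mu/(10t)$. Their union has probability at least $(1-\gamma/10)\mu^*$. Write $\epsilon_u=\Ex[\ell_{w^*}\mid u]$. Let $u_0$ minimize $\epsilon_u$ over $S$, and let $w$ be the vector fitted on $u_0$. Then
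\[
\Ex[\ell_w\mid u_0]\le\epsilon_{u_0}+2\xi/\Pr[u_0]\le\epsilon_{u_0}+\epsilon,
\]
so $\Ex[\langle w-w^*,y\rangle^2\mid u_0]\le4\epsilon_{u_0}+2\epsilon$. By the hypothesis, every $u\in S$ has
\[
\Ex[\ell_w\mid u]\le2\epsilon_u+2\kappa(4\epsilon_{u_0}+2\epsilon)\le10\kappa\epsilon_u+4\kappa\epsilon .
\]
Also $\sum_{u\in S}\Pr[u]\epsilon_u\le t\epsilon\mu^*$ and $\sum_{u\in S}\Pr[u]\le t\mu^*$. Hence the terms of $S$ have total empirical cost at most $15\kappa t\epsilon\mu^*N$.

Lemma~\ref{lem:greedy} now gives a condition that covers at least $(1-\gamma/2)\mu^*N$ examples and has empirical conditional loss $O(\kappa t\log(2/\gamma))\,\epsilon$. Apply \eqref{eq:select}.
\end{proof}

\begin{remark}
For $y$ uniform on $\{\pm1\}^d$, the blow-up of Theorem~\ref{thm:lc} is achievable in quasi-polynomial time. Property (P2) still holds. If $\Sigma_F$ has $r$ eigenvalues below $1/8$, then half of $F$ has projection of squared length at most $r/4$ onto their eigenspace. By the Hanson--Wright inequality \citep{rv13} that event has probability at most $2e^{-\Omega(r)}$, so the VC bound in Lemma~\ref{lem:det} gives $r=O(\log(1/\eta))$. In these $r$ directions we can search all of $[-B,B]^r$ with spacing $\rho$. This explains why Theorem~\ref{thm:lower}(c) assumes the ETH in place of $\mathrm{NP}\ne\mathrm{RP}$.
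\end{remark}

\section{Directions for future work}

For homogeneous instances and fixed $\gamma$, Theorems~\ref{thm:lower} and~\ref{thm:linear} determine the optimal blow-up to within a constant factor, under the randomized ETH. We do not claim that the exponent $k/3$ is optimal for log-concave attributes. It arises twice, in Lemma~\ref{lem:piece} and in red-blue set cover, and our approach would need an improvement in both places. It would be interesting to know whether an unknown log-concave regression ever requires a larger blow-up than the search for a condition alone.

Our algorithm uses the covariance of the whole population to recognize the directions in which a piece is degenerate. We do not know whether the same blow-up is possible when only $D|c^*$ is log-concave and its covariance is unknown.

Finally, Theorem~\ref{thm:lower} allows any predictor that reads $y$, but not one that also reads $x$. Such a predictor could fit each private cell separately. The optimal blow-up for these piecewise models remains open.

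\end{document}
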